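# A TWO-SIDED ARNOLD–IMKELLER INEQUALITY AND THE CENTRAL LIMIT THEOREM IN HÖLDER SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We find, up to an absolute constant, the best modulus of continuity in the Arnold–Imkeller version of the Garsia–Rodemich–Rumsey inequality. The result holds for every convex Young function, every separable metric space with a probability measure of full support, and every pair of points. The modulus is determined by the measures of the balls centered at these two points, and radial functions are extremal up to a constant.

For the energy with integrand $|f(u)-f(v)|^p/d(u,v)^\beta$, $p>1$, we obtain a closed formula in the range $0<\beta<p+1$. This range cannot be enlarged.

As applications, we determine when the pathwise inequality holds on all spaces with a degree smaller than 2, a question raised by E. Ostrovsky and L. Sirota. For $p\ge2$ and non-atomic measures on compact spaces, we also describe the Hölder and rectangle Hölder spaces in which finite mean energy implies the Central Limit Theorem.

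## 1. Notations. Statement of problem. History.

Throughout, $(X,d)$ is a separable metric space, and $B(x,r)$, $B^\circ(x,r)$ are its closed and open balls. The measure $m$ is a Borel probability with $m(B(x,r))>0$ for all $x\in X$, $r>0$. A *Young function* is a convex function $\Phi:[0,\infty)\to[0,\infty)$ which vanishes at $0$ and nowhere else.

For a Borel function $f:X\to\mathbb R$ put, with $0/0=0$,

$$
I(u)=\int_X\Phi\Big(\frac{|f(u)-f(v)|}{d(u,v)^b}\Big)\,m(dv),\qquad V(f)=\int_X I(u)\,m(du). \tag{1.1}
$$

We call $V(f)$ the *energy* of $f$. The main case is $b=1$; other values $b>0$ are needed for fractional Sobolev norms. The best modulus of continuity which follows from a bound on the energy is

$$
R(x,y)=\sup\{|f(x)-f(y)|:\ f \text{ continuous},\ V(f)\le1\}\in[0,\infty]. \tag{1.2}
$$

A bound $V(f)\le V$ is covered by passing from $\Phi$ to $\Phi/V$.

For $\kappa>0$ let

$$
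w_\kappa(x,y)=\sum_{z\in\{x,y\}}\int_0^{d(x,y)}\Phi^{-1}\big(m(B(z,r))^{-\kappa}\big)\,dr. \tag{1.3}
$$

For $b=1$, the inequality of L. Arnold and P. Imkeller [3] gives $R\le24\,w_2$. It is the main tool in the work of E. Ostrovsky and L. Sirota [14] on the Central Limit Theorem (CLT) in Hölder spaces. In Section 6 of [14] they leave open the sharp value of the degree $\kappa$ on a general metric space.

**The aim of this article is to compute $R(x,y)$ up to an absolute constant, and so to show how far this inequality, and the CLT derived from the energy, can be improved.**

For $b=1$ and $\delta=d(x,y)$, Theorem 4.1 states that

$$
\tfrac1{576}\max\{\gamma_x(\delta),\gamma_y(\delta)\}\le R(x,y)\le32\,\big(\gamma_x(\delta)+\gamma_y(\delta)\big). \tag{1.4}
$$

The chaining functional $\gamma_x$ is defined in (2.2). It depends only on $\Phi$ and on the function $r\mapsto m(B(x,r))$. No growth condition on $\Phi$ and no doubling condition on $m$ is imposed.

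The original inequality, on an interval, is due to A. Garsia, E. Rodemich and H. Rumsey [8]. Versions with measures of balls go back to C. Preston [15], and a version for rectangle differences is proved in [12]. Sharper estimates on the interval were obtained by C. Greenhall [10] in the quadratic case, and by Garsia and Rodemich [7] by rearrangement.

Optimal moduli for fractional Orlicz–Sobolev spaces on $\mathbb R^n$, whose energy has an additional singular weight, were found in [2]. On metric spaces, embeddings of Slobodeckij spaces are related to lower power bounds for the measure in [9]. Besov capacities of annuli are estimated for doubling measures in [5]; see also [1]. We know of no earlier two-sided estimate of (1.2) for an arbitrary measure, even for $\Phi(t)=t^2$.

M. Talagrand [16], S. Kwapień and J. Rosiński [13], and W. Bednorz [4] study a neighbouring problem, in which *each* increment of a random field has a bounded Orlicz norm. The idea of testing on functions of $d(x,\cdot)$ comes from these works. For $\Phi$ in the exponential class $\Delta^2$, their test functions essentially give the sharpness of $w_2$ already.

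Their hypothesis is stronger than a bound on the mean energy. It allows $m\times m$ to be replaced by other measures, and for power functions it can give a smaller modulus [4]. Our lower bounds concern the energy (1.1) and do not apply under that stronger hypothesis.

We write $a\asymp a'$ when the ratio of the two quantities lies between positive constants.

## 2. Chains of balls. The upper estimate.

In this section $b>0$ is arbitrary. For $r>0$, $h\ge0$ define

$$
P_x(r,h)=\int_X\Phi\Big(\frac{h}{(r+d(x,v))^b}\Big)\,m(dv). \tag{2.1}
$$

This is a Young function of $h$, and it is non-increasing in $r$.

**Definition 2.1.** A *chain from* $\delta>0$ is a sequence $\mathbf r$ of positive numbers $\delta=r_0\ge r_1\ge\dots$ tending to zero. A sequence of numbers $h_j\ge0$ is *admissible* for $\mathbf r$ if

$$
\sum_{j\ge0}m(B(x,r_{j+1}))\,P_x(r_j,h_j)\le1 .
$$

We put

$$
\gamma_x(\delta)=\inf_{\mathbf r}\ \sup\Big\{\sum_{j\ge0}h_j:\ (h_j)\text{ is admissible for }\mathbf r\Big\}, \tag{2.2}
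$$

the infimum being taken over all chains from $\delta$.

Compare this with $w_2$. One of the two factors $m(B(x,r))$ has been replaced by a potential, which also takes distant mass into account. Moreover, all the steps of the chain share a single unit of energy.

**Proposition 2.1.** *Let $\delta=d(x,y)>0$ and $U=B(x,\delta)\cup B(y,\delta)$. Let $f$ be a Borel function with $\int_UI\,dm\le1$. Suppose that at each of the points $x,y$ either $f$ is continuous or $I$ is finite. Then*

$$
|f(x)-f(y)|\le2^{b+4}\big(\gamma_x(\delta)+\gamma_y(\delta)\big). \tag{2.3}
$$

**Proof.** As in [8], we pass through points where $I$ is small. If $u,u'\in B(x,2r)$, then $d(u,v)$ and $d(u',v)$ are at most $2(r+d(x,v))$. The triangle inequality through $f(v)$ and the convexity of $\Phi$ therefore give

$$
P_x\big(r,\,2^{-b-1}|f(u)-f(u')|\big)\le\max\{I(u),I(u')\}. \tag{2.4}
$$

Put $\lambda=1/m(U)$ and choose $z\in U$ with $I(z)\le\lambda$. By symmetry it suffices to show that $|f(x)-f(z)|\le2^{b+4}\gamma_x(\delta)$.

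Fix a chain from $\delta$ and write $B_j=B(x,r_j)\subset U$. For $j\ge1$ let $\ell_j$ be the least integer $\ell\ge0$ such that $B_j$ contains a point with $I\le2^\ell\lambda$. These numbers are finite and non-decreasing.

Fix $J\ge1$. Choose $v_J,v_{J-1},\dots,v_1$, in this order, so that $v_j\in B_j$ and $I(v_j)\le2^{\ell_j}\lambda$. Take $v_j=v_{j+1}$ whenever $j<J$ and $\ell_j=\ell_{j+1}$. Put $v_0=z\in B(x,2r_0)$ and

$$
h_j=2^{-b-1}|f(v_j)-f(v_{j+1})|,\qquad 0\le j<J .
$$

By (2.4), $P_x(r_j,h_j)\le2^{\ell_{j+1}}\lambda$. The indices with $h_j\ne0$ have distinct values of $\ell_{j+1}$. If $\ell_{j+1}=\ell\ge1$, then $I>2^{\ell-1}\lambda$ on $B_{j+1}$. Hence

$$
\sum_{j<J}m(B_{j+1})P_x(r_j,h_j)\le\lambda m(U)+\sum_{\ell\ge1}2^\ell\lambda\, m\big(U\cap\{I>2^{\ell-1}\lambda\}\big)\le1+4\int_UI\,dm\le5 .
$$

By convexity, $(h_j/8)$, continued by zeros, is admissible. So $|f(z)-f(v_J)|$ is at most $2^{b+4}$ times the supremum in (2.2). If $f$ is continuous at $x$, we let $J\to\infty$.

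If $I(x)<\infty$, we add the point $v_{J+1}=x$. Since $x\in B_J$, we have $2^{\ell_J}\lambda\le\max\{\lambda,2I(x)\}$. The additional term is thus at most $m(B_{J+1})\max\{\lambda,2I(x)\}$. As $J\to\infty$ this tends to $m(\{x\})\max\{\lambda,2I(x)\}\le2$. For large $J$ the whole sum is at most $8$, and the same bound follows.

It remains to take the infimum over chains. $\square$

**Remark 2.1.** Suppose that $\sup_x\gamma_x(\delta)\to0$ as $\delta\to0$. Then a Borel function with $V(f)\le1$ is uniformly continuous on the set $\{I<\infty\}$, which has full measure. Hence it has a continuous modification.

## 3. A closed formula over Lebesgue–Riesz spaces.

Let $\Phi(t)=t^p$ with $1<p<\infty$, and let $b=\beta/p$, so that

$$
V(f)=\int_X\int_X\frac{|f(u)-f(v)|^p}{d(u,v)^\beta}\,m(du)\,m(dv).
$$

Write $p'=p/(p-1)$ and $q=1/(p-1)$. Then $P_x(r,h)=(h/\Lambda_x(r))^p$, where

$$
\Lambda_x(r)=\Big[\int_X\frac{m(dv)}{(r+d(x,v))^\beta}\Big]^{-1/p}
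$$

is continuous and strictly increasing. If $\Lambda_x(0+)=0$, define

$$
W_x(\delta)=\Big[\int_0^\delta\frac{d\big(\Lambda_x(r)^{p'}\big)}{m(B(x,r))^{q}}\Big]^{1/p'} . \tag{3.1}
$$

Otherwise put $W_x(\delta)=\infty$. Finally, let $W(x,y)=W_x(d(x,y))+W_y(d(x,y))$.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for $p>1$, $0<\beta<p+1$ and $x\ne y$,*

$$
c\,\min\{1,p+1-\beta\}^{1/p}\;W(x,y)\le R(x,y)\le256\,W(x,y). \tag{3.2}
$$

Here and in Section 4, $\mu$ denotes the distribution of $d(x,\cdot)$ under $m$. Since $d(u,v)\ge|d(x,u)-d(x,v)|$, every non-increasing function $F$ satisfies

$$
V\big(F(d(x,\cdot))\big)\le2\int\mu(ds)\int_{r>s}\Phi\Big(\frac{F(s)-F(r)}{(r-s)^b}\Big)\mu(dr). \tag{3.3}
$$

When $\beta>p$, a linear cut-off function may have infinite energy. We use one which varies only where $\mu$ is not concentrated.

**Lemma 3.1.** *Let $\varepsilon=p+1-\beta>0$ and $a>0$. There is a non-increasing Lipschitz function $\chi_a$, with $\chi_a(0)=1$ and $\chi_a=0$ on $[a,\infty)$, such that for every $s\ge0$*

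$$
\Big[\int_{r>s}\frac{(\chi_a(s)-\chi_a(r))^p}{(r-s)^\beta}\,\mu(dr)\Big]^{1/p}\le\frac{K}{\Lambda_x(a)}\,\mathbf 1_{\{s<a\}} .
$$

*Here $K=C\min\{1,\varepsilon\}^{-1/p}$, and $C$ is absolute.*

**Proof.** Let $\nu$ be the restriction of $\mu$ to $[0,2a)$, and let $M$ be its mass. Put

$$
G=\{g\in[0,a]:\ \nu([g-t,g+t])\le8Mt/a\ \text{ for all }t>0\}.
$$

The weak type Hardy–Littlewood inequality for measures on the line holds with constant $2$, so $|G|\ge a/2$. Set $\chi_a(r)=|G\cap[r,\infty)|/|G|$. Its Lipschitz constant is at most $2/a$.

Let $s<a$. Split the range $s<r<2a$ into the parts $t/2<r-s\le t$, where $t=2^{1-i}a$, $i\ge0$. If a part contributes to the integral, then $G$ meets $[s,s+t]$, and so $\nu([s,s+t])\le8Mt/a$. Its contribution is therefore at most

$$
(2t/a)^p\,(2/t)^\beta\,8Mt/a=2^{p+\beta+3}Ma^{-\beta}(t/a)^\varepsilon .
$$

The sum over $i$ equals $2^{2p+4}Ma^{-\beta}/(1-2^{-\varepsilon})$, and $Ma^{-\beta}\le3^\beta\Lambda_x(a)^{-p}$.

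For $r\ge2a$ we have $r-s\ge(a+r)/3$, so this range contributes at most $3^\beta\Lambda_x(a)^{-p}$. Since $\beta<2p$, the lemma follows. $\square$

**Proof of Theorem 3.1.** Let $\delta=d(x,y)$. It suffices to prove that

$$
\gamma_x(\delta)\le4W_x(\delta),\qquad R(x,y)\ge W_x(\delta)/(24K). \tag{3.4}
$$

Indeed, $b<2$, so (2.3) and the first inequality give the upper estimate in (3.2).

Suppose that $\Lambda_x(0+)>0$. Then $m(\{x\})=0$. By (3.3) and the lemma, the energy of $\chi_a(d(x,\cdot))$ is at most $2K^p\Lambda_x(0+)^{-p}m(B(x,a))$, which tends to zero with $a$. Hence $R(x,y)=\infty$, and (3.4) holds.

Now let $\Lambda_x(0+)=0$. Define a chain by $\Lambda_x(r_j)=\Lambda_j:=2^{-j}\Lambda_x(\delta)$, and put

$$
\mu_j=m(B(x,r_j)),\qquad S=\sum_{j\ge1}\Lambda_j^{p'}\mu_j^{-q}.
$$

Splitting the integral (3.1) at the points $r_j$ gives $S/2\le W_x(\delta)^{p'}\le2^{p'}S$. For an admissible sequence, Hölder's inequality yields

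$$
\sum_jh_j\le\Big(\sum_{j\ge0}\Lambda_j^{p'}\mu_{j+1}^{-q}\Big)^{1/p'}=2S^{1/p'}\le4W_x(\delta).
$$

This is the first part of (3.4).

For the second part put $t_j=(\Lambda_j/\mu_j)^q$, so that

$$
t_j\Lambda_j=t_j^p\mu_j=\Lambda_j^{p'}\mu_j^{-q}.
$$

Run through $j=1,\dots,n$. Mark the index $1$, and mark $j$ whenever $t_j\ge2t_i$, where $i$ is the last index marked before it. The unmarked indices between $i$ and the next mark contribute at most $2t_i\sum_{j>i}\Lambda_j=2t_i\Lambda_i$ to $\sum t_j\Lambda_j$. So, if $J$ is the set of marked indices,

$$
S':=\sum_{j\in J}t_j\Lambda_j\ge\frac13\sum_{j=1}^nt_j\Lambda_j .
$$

Let $F=\sum_{j\in J}t_j\Lambda_j\chi_{r_j}$. Then $F(0)=S'$ and $F(\delta)=0$. By Minkowski's inequality, the lemma, and the geometric growth of the marked $t_j$, the inner integral in (3.3) is at most

$$
\Big(K\sum_{j\in J,\ r_j>s}t_j\Big)^p\le(2K)^p\sum_{j\in J,\ r_j>s}t_j^p .
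$$

Thus $F(d(x,\cdot))$ has energy at most $2(2K)^pS'$, and $R(x,y)\ge(S')^{1/p'}/(4K)$. Letting $n\to\infty$, we get $R(x,y)\ge S^{1/p'}/(12K)\ge W_x(\delta)/(24K)$. $\square$

**Remark 3.1.** For $\beta\ge p+1$ the order of magnitude of the measures of balls no longer determines $R$. On $[0,1]$ with Lebesgue measure only the constants have finite energy [6], so $R\equiv0$, although $W>0$. On $\{0,1\}^{\mathbb N}$, with the dyadic metric and the uniform measure, balls again have measure comparable to their radius. But there $R(x,y)>0$ for $x\neq y$, because indicators of balls are continuous and have finite energy.

## 4. Main result: an arbitrary Young function.

**Theorem 4.1.** *Let $b=1$ and let $\Phi$ be any Young function. For all $x\ne y$, with $\delta=d(x,y)$,*

$$
\tfrac1{576}\max\{\gamma_x(\delta),\gamma_y(\delta)\}\le R(x,y)\le32\,\big(\gamma_x(\delta)+\gamma_y(\delta)\big).
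$$

*The lower estimate remains true if (1.2) is restricted to the functions $F(d(x,\cdot))$ and $F(d(y,\cdot))$, where $F$ is Lipschitz, non-increasing, and zero on $[\delta,\infty)$.*

**Proof.** The upper estimate is Proposition 2.1. Fix $0<A<\gamma_x(\delta)/2$. We shall construct $F$ as in the statement, with

$$
F(0)=A/36,\qquad V\big(F(d(x,\cdot))\big)\le8. \tag{4.1}
$$

By convexity, $F(d(x,\cdot))/8$ then has energy at most $1$. Hence $R(x,y)\ge A/288$, and the theorem follows by symmetry.

The profile $F$ is obtained from a shortest path problem whose paths are chains.

**Step 1. Radii and lengths.** Put

$$
m_k=2^{-k}m(B^\circ(x,\delta)),\qquad s_k=\max\{s\in[0,\delta]:\ m(B^\circ(x,s))\le m_k\}.
$$

The maximum exists by left continuity. We have $s_0=\delta>s_1\ge s_2\ge\dots$ and $s_k\to0$. Also

$$
m(B^\circ(x,s_k))\le m_k\le m(B(x,s_k)). \tag{4.2}
$$

Let $n_*$ be the first index with $s_{n_*}=0$, and let $n_*=\infty$ if there is none. For integers $0\le k<l\le n_*$ define

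$$
\eta(k,l)=\sup\{h\ge0:\ A\,m_l\,P_x(s_k,h)\le h\}\in[0,\infty].
$$

The ratio $P_x(s_k,h)/h$ is continuous and non-decreasing. So for finite $h\ge0$

$$
h\le\eta(k,l)\iff A\,m_l\,P_x(s_k,h)\le h. \tag{4.3}
$$

The number $\eta(k,l)$ is non-decreasing in $l$. If $n_*=\infty$, it tends to infinity with $l$.

A *path* is a sequence of indices $0=k_0<k_1<\dots$, and its *length* is $\sum_j\eta(k_j,k_{j+1})$. Let $D_n$ be the least length of a path ending at $n$, with $D_0=0$.

**Step 2. There is a finite $n\le n_*$ with $D_n>A$.** Assume the contrary, and let first $n_*=\infty$. The finite paths of length at most $A$ form an infinite tree. Each vertex has finitely many successors, because $\eta(k,l)\to\infty$. By König's lemma there is an infinite path of length at most $A$.

The radii $r_j=s_{k_j}$ form a chain from $\delta$. By (4.3) and (4.2), every $h_j\ge0$ satisfies

$$
h_j\le\eta(k_j,k_{j+1})+A\,m(B(x,r_{j+1}))\,P_x(r_j,h_j). \tag{4.4}
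$$

Summing this for an admissible sequence gives $\gamma_x(\delta)\le2A$, a contradiction.

Let now $n_*<\infty$, so that $m(\{x\})\ge m_{n_*}$. Take a path $k_0<\dots<k_i=n_*$ of length at most $A$. Put $r_j=s_{k_j}$ for $j<i$ and $r_j=2^{i-j}\epsilon$ for $j\ge i$, where $\epsilon>0$ is small. Then (4.4) holds for $j<i$. For $j\ge i$, admissibility implies $m(\{x\})^2\Phi(h_j/r_j)\le1$. Therefore

$$
\gamma_x(\delta)\le2A+2\epsilon\,\Phi^{-1}\big(m(\{x\})^{-2}\big),
$$

which is again impossible for small $\epsilon$.

**Step 3. The profile.** We have $D_l\le D_k+\eta(k,l)$. Also $D_k\le D_{k+1}$, since the last step of a path to $k+1$ can be shortened or deleted. With $n$ from Step 2, put

$$
a_k=\min\{D_{k+1},A\}-\min\{D_k,A\},\qquad0\le k<n .
$$

Then $a_k\ge0$, $\sum_ka_k=A$, and

$$
a_k+\dots+a_j\le\eta(k,j+1),\qquad 0\le k\le j<n. \tag{4.5}
$$

Let $\chi$ be equal to $1$ on $[0,1/2]$, to $0$ on $[1,\infty)$, and linear in between. Define

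$$
F(r)=\frac1{36}\sum_{k<n}a_k\,\chi(r/s_k).
$$

It remains to prove the energy bound in (4.1).

For $0\le s<r$, the difference $\chi(s/s_k)-\chi(r/s_k)$ vanishes unless $s<s_k<2r$. In that case it is at most $3(r-s)/r$. Indeed, if $r\le3s_k/2$ we use the Lipschitz constant $2/s_k$, and otherwise $r-s>r/3$.

Fix $s$, and put

$$
T_k=\sum_{k\le j<n,\ s_j>s}a_j,\qquad 0\le k\le n .
$$

Let $k(r)$ be the least $k<n$ with $s_k<2r$, and let $k(r)=n$ if there is none. We have shown that

$$
\frac{F(s)-F(r)}{r-s}\le\frac{T_{k(r)}}{12\,r},\qquad r>s. \tag{4.6}
$$

**Step 4. The energy.** For $0<t<T_0$ let $j(t)$ be the largest $k$ with $T_k>t$. This function is non-increasing, and it equals $j$ for $T_{j+1}<t<T_j$. For integers $i$ with $2^i<T_0$ put

$$
E_i=\{r>s:\ 2^i<T_{k(r)}\le2^{i+1}\}.
$$

Outside these sets the quotient in (4.6) is zero.

Fix such an $i$, and let $k=j(2^i)$ and $j=j(2^{i-1})\ge k$. Then

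$$
a_k+\dots+a_j\ge T_k-T_{j+1}>2^{i-1}.
$$

By (4.5) and (4.3),

$$
P_x(s_k,2^{i-1})\le\frac{2^{i-1}}{A\,m_{j+1}}=\frac{2^i}{A\,m_j}\le\frac4A\int_{2^{i-2}}^{2^{i-1}}\frac{dt}{m_{j(t)}} . \tag{4.7}
$$

If $r\in E_i$, then $k(r)\le k$, and so $s_k<2r$. Hence (4.6) gives

$$
\frac{F(s)-F(r)}{r-s}\le\frac{2^{i-1}}{3r}\le\frac{2^{i-1}}{s_k+r}.
$$

Thus $E_i$ contributes at most $P_x(s_k,2^{i-1})$ to the inner integral in (3.3). Summing (4.7) over $i$, we obtain

$$
\int_{r>s}\Phi\Big(\frac{F(s)-F(r)}{r-s}\Big)\mu(dr)\le\frac4A\int_0^{T_0}\frac{dt}{m_{j(t)}}=\frac4A\sum_{j<n,\ s_j>s}\frac{a_j}{m_j}.
$$

Finally we integrate over $s$, using (3.3) and (4.2):

$$
V\big(F(d(x,\cdot))\big)\le\frac8A\sum_{j<n}\frac{a_j}{m_j}\,m(B^\circ(x,s_j))\le\frac8A\sum_{j<n}a_j=8 .
$$

This proves (4.1). $\square$

**Remark 4.1.** The theorem may be applied to the metric $d^b$ when $b<1$. For every $b>1$ the lower estimate fails for some Young function: take $\Phi(t)=t^p$ with $bp\ge p+1$ on the interval, as in Remark 3.1.

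## 5. CLT in Hölder and rectangle Hölder spaces.

Let $X=X_1\times\dots\times X_k$, $k\ge1$. Each $(X_i,d_i)$ is compact and carries a non-atomic probability $m_i$ of full support, and $m$ is the product measure. Fix $2\le p<\infty$ and $0<\beta_i<p+1$. Let $R_i$, $W_i$ be the quantities of Section 3 for the $i$-th factor.

The rectangle difference $\Box f(x,y)$ is the result of taking the difference between $y_i$ and $x_i$ in each of the $k$ variables. With the product kernel of [12], put

$$
V_\Box(f)=\int_X\int_X\frac{|\Box f(u,v)|^p}{\prod_id_i(u_i,v_i)^{\beta_i}}\,m(du)\,m(dv).
$$

The operator $\Box$ annihilates functions of fewer than $k$ variables. We therefore fix $o\in X$ and work in the space $C_o$ of continuous functions which vanish whenever $x_i=o_i$ for some $i$.

Let $\omega\ge0$ be continuous on $X\times X$, and positive exactly when $x_i\ne y_i$ for all $i$. Put

$$
\|f\|_\omega=\sup|f|+\sup_{\omega(x,y)>0}\frac{|\Box f(x,y)|}{\omega(x,y)} .
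$$

The space $H^o(\omega)$ consists of the continuous $f$ for which the last ratio tends to zero uniformly as $\min_id_i(x_i,y_i)\to0$. For $k=1$ and a metric $\omega$, it is the separable Hölder space of [14]. For a rectangle modulus on the cube, it is a closed subspace of the rectangle Hölder space of [14], with the same norm.

A centered field $\xi$ *satisfies the CLT* in $H^o(\omega)$ if its paths lie in this space almost surely, and the sums $n^{-1/2}(\xi_1+\dots+\xi_n)$ of independent copies converge there in distribution to a Gaussian field.

**Theorem 5.1.** *Under the assumptions of this section, let $\mathcal F$ be the class of centered fields $\xi$ with paths in $C_o$ and $\mathbf E\,V_\Box(\xi)<\infty$. The following are equivalent.*

*(a) Every $\xi\in\mathcal F$ satisfies the CLT in $H^o(\omega)$.*

*(b) Every $\xi\in\mathcal F$ has $\|\xi\|_\omega<\infty$ almost surely.*

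*(c) For some $C$, $\ \prod_iW_i(x_i,y_i)\le C\,\omega(x,y)$ whenever $\omega(x,y)>0$.*

**Proof.** Let $\mathcal W=\{f\in C_o:\ V_\Box(f)<\infty\}$. Clearly (a) implies (b).

Assume (c). Let $U_i$ be the set $U$ of Proposition 2.1 for the pair $x_i,y_i$. Apply that proposition, with (3.4) and homogeneity, in one variable after another. This gives

$$
|\Box f(x,y)|^p\le256^{kp}\prod_iW_i(x_i,y_i)^p\int_{U_1\times\dots\times U_k}\int_X\frac{|\Box f(u,v)|^p}{\prod_id_i(u_i,v_i)^{\beta_i}}\,m(dv)\,m(du).
$$

The measures are non-atomic and the spaces are compact. So $\prod_im_i(U_i)\to0$ uniformly as $\min_id_i(x_i,y_i)\to0$, and therefore $\mathcal W\subset H^o(\omega)$. Since $|f(x)|=|\Box f(o,x)|$, we also get

$$
\|f\|_\omega\le C'\,V_\Box(f)^{1/p},\qquad f\in\mathcal W. \tag{5.1}
$$

By (5.1) and Fatou's lemma, $\mathcal W$ is complete in the norm $V_\Box^{1/p}$. It is isometric to a subspace of $L_p(m\times m)$, and so it is separable and of type 2. A field $\xi\in\mathcal F$ is a random element of $\mathcal W$ with finite second moment. Its mean is zero, because point evaluations are continuous on $\mathcal W$.

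By the theorem of J. Hoffmann-Jørgensen and G. Pisier [11], every centered square integrable random element of a separable Banach space of type 2 satisfies the CLT. The embedding (5.1) now gives (a). This way of deducing a CLT goes back to J. Zinn [17].

Assume (b). Multiplying $f\in\mathcal W$ by a random sign, we see that $\|f\|_\omega<\infty$. The space $\mathcal W$ is complete in the norm $\sup|f|+V_\Box(f)^{1/p}$. So the uniform boundedness principle gives

$$
\|f\|_\omega\le C\big(\sup|f|+V_\Box(f)^{1/p}\big).
$$

If (5.1) failed, there would be $f_n\in\mathcal W$ with $\sup|f_n|=1$, $V_\Box(f_n)\to0$, and $\|f_n\|_\omega$ bounded. An increment of $f_n$ in one variable is a rectangle difference whose other sides start at $o$. Since $\omega$ is uniformly continuous, the sequence is equicontinuous. A uniform limit point $f$ has $\sup|f|=1$ and $V_\Box(f)=0$. Then $\Box f\equiv0$, so $f=0$, a contradiction.

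Thus (5.1) holds. Apply it to $f(u)=\prod_i(g_i(u_i)-g_i(o_i))$, where each $g_i$ is continuous with energy at most $1$. This gives $\prod_iR_i(x_i,y_i)\le C'\omega(x,y)$, and (c) follows from Theorem 3.1. $\square$

**Remark 5.1.** On $[0,1]^k$ with Lebesgue measure, take $\beta_i=\alpha_ip+1$ with $1/p<\alpha_i<1$. Condition (c) becomes

$$
\omega(x,y)\ge c\prod_i|x_i-y_i|^{\alpha_i-1/p}.
$$

The CLT therefore holds at the critical modulus itself. The compactness argument of [14] needs a modulus of strictly larger order.

## 6. The sharp degree.

In this section $b=1$. Take the chain $r_j=2^{-j}\delta$. Since $P_x(r,h)\ge m(B(x,r))\,\Phi(h/(2r))$, every admissible sequence satisfies

$$
h_j\le2r_j\,\Phi^{-1}\big(m(B(x,r_{j+1}))^{-2}\big)\le8\int_{r_{j+2}}^{r_{j+1}}\Phi^{-1}\big(m(B(x,r))^{-2}\big)\,dr .
$$

Thus Theorem 4.1 contains the Arnold–Imkeller inequality up to a constant. If one degree has to serve all spaces, the question of [14] has the following elementary answer for this inequality.

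**Proposition 6.1.** *Let $\Phi$ be a Young function and $0<\kappa<2$. The estimate $R\le Cw_\kappa$ holds on all compact spaces with one constant $C$ if and only if*

$$
\sup_{u\ge1}\ \Phi^{-1}(u^2)/\Phi^{-1}(u)<\infty. \tag{6.1}
$$

*In that case $w_\kappa\asymp w_2$.*

**Proof.** Condition (6.1), which is the $\Delta^2$ condition, says that $g(t)=\Phi^{-1}(e^t)$ is doubling on $[0,\infty)$. By iteration, this is equivalent to the boundedness of $g(2t)/g(\kappa t)$. Sufficiency and the last assertion follow.

For necessity, take points $x,y$ of mass $\epsilon<1/2$ at distance $1$. Put the remaining mass at a point at distance $L\ge1$ from both. Then $w_\kappa(x,y)=2\Phi^{-1}(\epsilon^{-\kappa})$, while $V(h\mathbf 1_{\{x\}})\to2\epsilon^2\Phi(h)$ as $L\to\infty$. Hence $\Phi^{-1}(\epsilon^{-2}/2)\le2C\Phi^{-1}(\epsilon^{-\kappa})$. Since $\Phi^{-1}$ is concave, $g(2t)/g(\kappa t)$ is bounded. $\square$

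So the universal degree can be lowered only when lowering it gains nothing. On an individual space, every degree in $(1,2]$ can be the right one.

**Theorem 6.1.** *Let $\Phi(t)=t^p$, $1<\kappa\le2$, $D>0$ and $p>\max\{1,\kappa D\}$. There is a compact space with $m(B(x,r))\ge r^D$ for $r\le1$, on which*

$$
R(x,y)\asymp w_\kappa(x,y)\asymp d(x,y)^{1-\kappa D/p},\qquad x\ne y .
$$

*If $p\le2D$, then $w_2(x,y)=\infty$ for all $x\ne y$ in this space.*

**Proof.** Put $e_0=0$ and

$$
e_j=\lfloor e_{j-1}/(\kappa-1)\rfloor+1,\qquad M_j=2^{-e_j},\qquad r_j=M_j^{1/D}.
$$

Then $M_{j-1}\asymp M_j^{\kappa-1}$. Let $X$ be the product of sets of $2^{e_j-e_{j-1}}$ points, $j\ge1$, with the uniform measure. Put $d(u,v)=r_j$ if $u,v$ first differ in coordinate $j$. Then $m(B(x,r))=M_j\ge r^D$ for $r_{j+1}\le r<r_j$.

Let $d(x,y)=r_j$. For every $\kappa'>0$,

$$
w_{\kappa'}(x,y)\asymp\sum_{i\ge j}r_i^{1-\kappa'D/p}.
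$$

This proves the assertions about $w_\kappa$ and $w_2$.

For the chain $r_j,r_{j+1},\dots$, the term of an admissible sequence which corresponds to $r_i$ is at most $2r_i(M_iM_{i-1})^{-1/p}\asymp r_i^{1-\kappa D/p}$. Proposition 2.1 gives the upper bound for $R$. For the lower bound, the indicator of $B^\circ(x,r_j)$ is continuous, and its energy is at most

$$
2M_j\sum_{i=1}^jM_{i-1}r_i^{-p}\asymp r_j^{\kappa D-p}.\qquad\square
$$

In the range $\kappa D<p\le2D$ this measure is not minorizing in the sense of [14], and the Arnold–Imkeller inequality gives no information. Nevertheless, every function of finite energy has a Hölder continuous modification, and for $p\ge2$ Theorem 5.1 gives a CLT.

On regular spaces, by contrast, no choice of the measure improves the pathwise exponent $1-\theta/p$, $\theta=2D$, which underlies Theorem 3.1 of [14].

**Theorem 6.2.** *Let $X$ be compact and carry a probability $\sigma$ with $\sigma(B(x,r))\asymp r^D$ for $0<r\le\operatorname{diam}X$, where $D>0$ and $\operatorname{diam}X>0$. Let $\Phi(t)=t^p$ with $p>\max\{1,2D\}$. There are $c,C>0$ with the following property. For every probability $m$ of full support and every $0<\delta\le c$, some points $x,y$ satisfy*

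$$
d(x,y)\le C\delta,\qquad R(x,y)\ge c\,\delta^{1-2D/p}.
$$

**Proof.** By Fubini's theorem and the regularity of $\sigma$,

$$
\int m(B(x,\delta))\,\sigma(dx)\le C_1\delta^D,\qquad\int\Lambda_x(\delta)^{-p}\,\sigma(dx)\le C_1\delta^{D-p}.
$$

By Markov's inequality, at some point $x$ both integrands are at most three times these bounds. For small $\delta$, regularity also provides $y$ with $\delta\le d(x,y)\le C\delta$. From (3.1),

$$
W_x(d(x,y))\ge\Lambda_x(\delta)\,m(B(x,\delta))^{-1/p}\ge(3C_1)^{-2/p}\delta^{1-2D/p}.
$$

It remains to apply Theorem 3.1 with $\beta=p$. $\square$

## References

[1] Agarwal A. *Sharp capacity estimates and volume growth for fractional Sobolev spaces.* arXiv:2610.24752.

[2] Alberico A., Cianchi A., Pick L., Slavíková L. *On the modulus of continuity of fractional Orlicz–Sobolev functions.* arXiv:2401.14667.

[3] Arnold L., Imkeller P. *Stratonovich calculus with spatial parameters and anticipative problems in multiplicative ergodic theory.* Stoch. Process. Appl. **62** (1996), 19–54.

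[4] Bednorz W. *Hölder continuity of random processes.* arXiv:math/0703545.

[5] Björn A., Björn J. *Sharp Besov capacity estimates for annuli in metric spaces with doubling measures.* Math. Z. **305** (2023).

[6] Brezis H. *How to recognize constant functions. Connections with Sobolev spaces.* Russian Math. Surveys **57** (2002), 693–708.

[7] Garsia A.M., Rodemich E. *Monotonicity of certain functionals under rearrangement.* Ann. Inst. Fourier **24** (1974), no. 2, 67–116.

[8] Garsia A.M., Rodemich E., Rumsey H., Jr. *A real variable lemma and the continuity of paths of some Gaussian processes.* Indiana Univ. Math. J. **20** (1970/71), 565–578.

[9] Górka P., Słabuszewski A. *Embeddings of the fractional Sobolev spaces on metric-measure spaces.* Nonlinear Anal. **221** (2022).

[10] Greenhall C.A. *Growth and continuity of functions satisfying quadratic integral inequalities.* Indiana Univ. Math. J. **21** (1971/72).

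[11] Hoffmann-Jørgensen J., Pisier G. *The law of large numbers and the central limit theorem in Banach spaces.* Ann. Probab. **4** (1976), 587–599.

[12] Hu Y., Lê K. *A multiparameter Garsia–Rodemich–Rumsey inequality and some applications.* arXiv:1211.6809.

[13] Kwapień S., Rosiński J. *Sample Hölder continuity of stochastic processes and majorizing measures.* Progr. Probab. **58**, Birkhäuser, Basel (2004), 155–163.

[14] Ostrovsky E., Sirota L. *Central limit theorem in Hölder spaces in the terms of majorizing measures.* arXiv preprint, September 2014.

[15] Preston C. *Banach spaces arising from some integral inequalities.* Indiana Univ. Math. J. **20** (1970/71), 997–1015.

[16] Talagrand M. *Sample boundedness of stochastic processes under increment conditions.* Ann. Probab. **18** (1990), 1–49.

[17] Zinn J. *A note on the central limit theorem in Banach spaces.* Ann. Probab. **5** (1977), 283–286.
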